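\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Price of Hidden Selections in Stackelberg\\ Stopping Games with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article considers $n$ players who stand in a line and each select at most one object from a sequence. A player sees only the objects rejected by everyone ahead of him. Optimal responses in such games are hard to describe even for two players. It is shown that the total reward at every Nash equilibrium can be bounded without describing them. Suppose that the players observe independent non-negative values, which have known distributions and appear in random order. They then obtain at least a fraction $1-e^{-n}n^n/n!$ of the expected sum of the $n$ largest values. In the worst case over this class, hiding the selections lowers the total reward by a fraction $(1+o(1))/\sqrt{2\pi n}$. When the players observe independent values with known continuous distributions and all seek the largest, it is lost with probability at most $(1+e^{-1})e^{-n/e}$, and the exponent is optimal over this class. When only relative ranks are observed and at least $n^2$ objects appear in random order, every equilibrium obtains at least a fraction $1-1/e-o(1)$ of the sum of the $n$ largest payoffs, for any non-negative, non-increasing payoff function of the absolute rank. For convex payoff functions the fraction is $1-o(1)$. The bound $1-1/e-o(1)$ also holds for observed values from an unknown distribution, where it cannot be raised above $3/4$.
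\end{abstract}

\section{Introduction}\label{sec1}

In the classical secretary problem, a decision maker (DM) inspects $N$ objects in random order, knows only how each compares with its predecessors, and wishes to stop at the best. The optimal probability of success tends to $e^{-1}$ (see Gilbert and Mosteller 1966). The same paper treats variants in which the DM observes numerical values, is paid the value of the object chosen, or makes several choices.

A DM with $n$ choices is usually compared with a prophet, who takes the $n$ most valuable objects. For independent values from known distributions, Alaei (2014) obtains a fraction $1-1/\sqrt{n+3}$ of the prophet's expected reward. A static threshold rule accepts the first $n$ values above a fixed level. Such a rule obtains a fraction $1-O(\sqrt{\ln n/n})$ in any order (Hajiaghayi \textit{et al.} 2007). For identically distributed values (Yan 2011), and more generally in random order (Arnosti and Ma 2023), it obtains a fraction
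\begin{equation}
\gamma_n=1-\frac{e^{-n}n^n}{n!}=1-\frac{1+o(1)}{\sqrt{2\pi n}}. \label{gamma}
\end{equation}
Adapting to the number of choices left can do much better. For a fixed distribution with finite support, the additive loss is then bounded (Arlotto and Gurvich 2019). When the order is random and nothing is known about the values, a fraction $1-O(1/\sqrt n)$ is still attainable (Kleinberg 2005).

The choices may instead belong to different players, ordered by priority (see e.g.\ Enns and Ferenstein 1987; Karlin and Lei 2015). If all the selections are public, then competition costs nothing: at equilibrium the players jointly follow an optimal rule of a single DM. This is shown for independent values by Ezra \textit{et al.} (2021); see Matsui and Ano (2016) for the best choice problem. These equilibria rely on each player knowing what happened ahead of him.

Ramsey (2007) considers two players, the second of whom never sees the object taken by the first. Ramsey (2024) formulates the corresponding secretary game for a line of $n$ players. For $n=2$, he finds that the response of Player 2 is history dependent and estimates its asymptotic value as about $0.199$, compared with $e^{-3/2}\approx0.223$ when the selection is public. He leaves games with more players for future research, expecting three players to be much harder already. The best general guarantee known to us that carries over to hidden selections is due to Ezra \textit{et al.} (2021). For independent values, a fixed threshold gives the $i$-th player half of the expected $i$-th largest value, and so the line obtains half of the prophet's reward.

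This article asks how much a line of any length loses because its selections are hidden. Theorem \ref{t1} shows that every equilibrium is at least as good as taking the first $n$ objects of any kind that all the players can recognize. Thus, when values are observed, every guarantee for a static threshold is a guarantee for the equilibrium. The main result, Theorem \ref{t2}, shows that for independent values in random order this is asymptotically exact in the worst case. The relative loss caused by hiding the selections is then $(1+o(1))/\sqrt{2\pi n}$. Theorem \ref{t3} gives the sharp worst-case exponent for the best choice game with independent observed values.

In Ramsey's secretary game only relative ranks are observed, and a threshold for values is not available. For $N\geq n^2$, Theorem \ref{t4} shows that every equilibrium is nevertheless asymptotically efficient when the payoff is a convex function of the rank, and obtains a fraction $1-1/e-o(1)$ without convexity. Theorem \ref{t5} shows that when values are observed but their distribution is unknown, hiding the selections can cost a quarter of the total reward, however long the line is.

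The proof of Theorem \ref{t1} adds up one unilateral deviation for each player, which is a standard way of bounding the price of anarchy (see Roughgarden 2015). The new step is a choice of deviations that needs no knowledge of the hidden objects. The proof of Theorem \ref{t4} uses the greedy recursion of Nemhauser \textit{et al.} (1978) and the random windows that Drucker (2013) and Qiao and Valiant (2019) employ to predict arbitrary sequences.

Section \ref{sec2} defines the game and Section \ref{sec3} derives the general bound. Section \ref{sec4} determines the price of hidden selections for known distributions. Section \ref{sec5} treats the best choice game, and Section \ref{sec6} treats relative ranks and unknown distributions. Section \ref{sec7} lists the questions that remain open.

\section{The Game with $n$ Players}\label{sec2}

Objects $1,\ldots,N$ appear in turn. Object $t$ has an integrable payoff $X_t\geq0$. It is offered to Player 1, then to Player 2, and so on, until it is accepted or all $n$ players have rejected it. A player may accept one object, at the moment it is offered, and his reward is its payoff. If he accepts nothing, his reward is zero. A player who has stopped is regarded as rejecting all later offers. The numbers $N$ and $n$, the order of the players and the law of the sequence are known to all.

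In the \textit{hidden game}, a player observes only the objects offered to him. Depending on the model, he sees their values or their ranks relative to one another. He is not told their positions in the original sequence or whether anyone has stopped. In the \textit{public game}, he also observes the objects accepted ahead of him, as they appear. Unless stated otherwise, we consider the hidden game.

A strategy is a stopping rule based on the player's observations and private randomization. The reward of Player $i$ does not depend on the players behind him. Hence, the Nash equilibria are the profiles obtained by solving $n$ finite-horizon stopping problems in succession, and in particular they exist. Given an equilibrium, let $u_i$ be the expected reward of Player $i$ and set
\[
W_j=u_1+\cdots+u_j,\qquad W_0=0.
\]
Let $V_n$ be the optimal expected reward of a single DM who observes the whole sequence and has $n$ choices. Let $\Pi_m$ be the expected sum of the $m$ largest payoffs. Since the single DM can simulate the players, $W_n\leq V_n\leq\Pi_n$.

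To break ties, we imagine that each object carries an independent uniform label, which the equilibrium strategies ignore. The labels of the objects offered to a player are independent of the sequence and of the actions ahead of him. He can therefore generate them himself, and a deviation that uses these labels is an admissible strategy.

\section{The Total Reward at Equilibrium}\label{sec3}

Suppose that some objects are marked, according to a rule that depends on the sequence and the labels, but not on the players' actions. The marking is \textit{recognizable} if each player can tell whether an object is marked at the moment it is offered to him. For example, when values are observed, we may mark those above a fixed level, using the labels to randomize at the level itself.

\begin{theorem}\label{t1}
In the hidden or the public game, for every recognizable marking and every equilibrium, $W_n$ is at least the expected total payoff of the first $n$ marked objects (all the marked objects, if there are fewer than $n$).
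\end{theorem}

\begin{proof}
Let $S_i$ be the list, in order of appearance, of the marked objects offered to Player $i$ under the equilibrium. Let $S_{n+1}$ be the list of those rejected by everyone. Define $B_i$ to be the set of the first $n-i+1$ members of $S_i$, or all its members if there are fewer. Thus $B_1$ consists of the first $n$ marked objects and $B_{n+1}$ is empty. Write $X(B)$ for the total payoff of a set $B$.

Fix $i$ and let $k=n-i+1$. Player $i$ may deviate as follows. He simulates his equilibrium strategy on all the objects offered to him. He accepts the first marked object which is either accepted in the simulation or is the $k$-th marked object offered to him. There are three cases.
\begin{description}
\item[a)] The equilibrium strategy accepts some $b\in B_i$. The deviation also accepts $b$, and $B_{i+1}=B_i\setminus\{b\}$.
\item[b)] It accepts no member of $B_i$, and $|S_i|\geq k$. The deviation accepts the $k$-th member $b$ of $S_i$. The first $k-1$ members are passed on, so again $B_{i+1}=B_i\setminus\{b\}$.
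\item[c)] It accepts no member of $B_i$, and $|S_i|<k$. The deviation accepts nothing, and $B_{i+1}=B_i$.
\end{description}
In each case the deviation earns $X(B_i)-X(B_{i+1})$. It follows that $u_i\geq E[X(B_i)]-E[X(B_{i+1})]$. Summing over $i$ gives $W_n\geq E[X(B_1)]$.
\end{proof}

\begin{example}
Let $n=3$ and let the marked objects be $a,b,c,d$, in this order. Suppose that Player 1 accepts $b$, Player 2 accepts an unmarked object and Player 3 accepts $d$. Then $B_1=\{a,b,c\}$, $B_2=\{a,c\}$ and $B_3=\{a\}$. The three deviations, each made against the equilibrium play of the others, select $b$, $c$ and $a$, respectively.
\end{example}

In the public game, the objects selected by any rule of the single DM form a recognizable marking. Hence, every equilibrium of that game has total expected reward $V_n$, in agreement with the results cited in Section \ref{sec1}. It follows that $1-W_n/V_n$ is the relative loss caused by hiding the selections.

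\section{The Price of Hidden Selections for Known Distributions}\label{sec4}

In this section a player observes the payoff of each object offered to him, which is called its value.

\begin{theorem}\label{t2}
\leavevmode
\begin{description}
\item[a)] Suppose that the values are drawn independently from known distributions and presented in uniformly random order. For all $n$ and $N$, every equilibrium satisfies $W_n\geq\gamma_n\Pi_n$.
\item[b)] For each large $n$ there is a distribution on $\{0,1,2\}$ such that, for $N=n^2$ independent values from this distribution, every equilibrium satisfies
\[
W_n\leq\left(1-\frac{1-o(1)}{\sqrt{2\pi n}}\right)V_n .
\]
\end{description}
Consequently, the supremum of $1-W_n/V_n$ over the games in part a) is $(1+o(1))/\sqrt{2\pi n}$.
\end{theorem}

\subsection{A lower bound on the total reward}

We use the following result of Arnosti and Ma (2023, Theorem 2 and Remark 1). For $N>n$ independent non-negative values in uniformly random order, there are a level $x$ and a probability $\theta$ with the following property. If every value above $x$ is marked, and each value equal to $x$ is marked independently with probability $\theta$, then the first $n$ marked values have expected sum at least $\gamma_n\Pi_n$.

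This marking is recognizable, so Theorem \ref{t1} proves part a). For $N\leq n$, it suffices to mark every object. In the same way, the static threshold of Hajiaghayi \textit{et al.} (2007) gives $W_n\geq(1-O(\sqrt{\ln n/n}))\Pi_n$ for independent values in any fixed order.

\subsection{An upper bound on the total reward}

We now prove part b). In the example below, the front of the line removes the best objects without revealing how many there were. The remaining players must decide whether to settle for less before they can find out.

Assume that $n$ is large and set
\[
N=n^2,\quad a=\lceil n^{3/5}\rceil,\quad h=n-a,\quad J=n-2a,\quad r=N-3an,\quad p=h/N .
\]
An object is \textit{high}, with value 2, with probability $p$. Otherwise it is \textit{ordinary}. An ordinary object is \textit{low}, with value 1, with probability $n^{-6/5}$, and has value 0 otherwise. For convenience, extend the sequence indefinitely, although only the first $N$ objects are offered.

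Let $Z$ be the number of high objects among the first $N$, so that $E[Z]=h$. Let $R_j$ be the number of ordinary objects preceding the $j$-th high object. The successive values of the ordinary objects are independent of $(Z,R_1,R_2,\ldots)$. Also, $Z<j$ if and only if $R_j>N-j$.

The event $R_J<r$ means that at least $J$ of the first $r+J-1$ objects are high. Their expected number is at most $h-3ah/n+1\leq J-a$. The event $R_J>N-J$ means that $Z<h-a$. By Chernoff's bounds,
\begin{equation}
P(R_J<r)+P(R_J>N-J)\leq2e^{-a^2/(3n)}. \label{tails}
\end{equation}

\begin{lemma}\label{l1}
At every equilibrium, with probability one, no player who is still searching rejects a high object, and none of Players $1,\ldots,J$ accepts any of the first $r$ ordinary objects.
\end{lemma}

\begin{proof}
A high object has the largest possible value, and with positive conditional probability no other follows it. This proves the first statement.

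The variable $R_j$ is negative binomial, and $P(R_{j+1}=x)/P(R_j=x)=p(x+j)/j$ is increasing in $x$. Hence, $P(R_j>N-J\mid R_j\geq r)$ is non-decreasing in $j$. Since $r\leq N-J$, it follows from (\ref{tails}) that for $j\leq J$ and $s\leq r$
\begin{equation}
P(Z<j\mid R_j\geq s)\leq\frac{P(R_j>N-J)}{P(R_j\geq r)}\leq\frac{P(R_J>N-J)}{P(R_J\geq r)}<\frac12 . \label{wait}
\end{equation}

Assume that the second statement holds for Players $1,\ldots,j-1$. Up to the $r$-th ordinary object, these players remove the first $j-1$ high objects as they appear, and nothing else. Thus Player $j$ is offered the $s$-th ordinary object before any high object if and only if $R_j\geq s$. On this event, his decision depends only on the first $s$ ordinary values and his private randomization, which are independent of $(Z,R_j)$. If he waits for a high object, then he obtains one whenever $Z\geq j$. By (\ref{wait}), waiting has conditional expected reward greater than 1, whereas accepting gives at most 1. The result follows by induction on $j$.
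\end{proof}

Let $A$ be the number of low objects that Players $J+1,\ldots,n$ would accept from the first $r$ ordinary objects, if these were the first $r$ objects offered to Player $J+1$. This is a function of the ordinary values and the private randomizations. Hence, $A$ is independent of $Z$.

Let $L$ be the number of low objects actually accepted. When $R_J\geq r$, Lemma \ref{l1} shows that the first $r$ objects offered to Player $J+1$ are indeed the first $r$ ordinary objects. In this case $L-A$ is non-negative and at most the number of low objects among the ordinary objects numbered $r+1,\ldots,N$. Thus
\[
E|L-A|\leq3an\cdot n^{-6/5}+nP(R_J<r)=O(n^{2/5}).
\]
The total reward is at most $2\min\{Z,n-L\}+L=n+Z-|Z+L-n|$. By the independence of $A$ and $Z$,
\begin{equation}
W_n\leq n+h-\min_cE|Z-c|+O(n^{2/5})=n+h-\left(\sqrt{2/\pi}+o(1)\right)\sqrt n . \label{Wupper}
\end{equation}
The last step holds because $(Z-h)/\sqrt n$ has bounded second moments and converges in distribution to a standard normal variable.

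The single DM can delay his decision about low objects. Let $M=\lfloor n^{19/10}\rfloor$. Let $Z_1$ and $Z_2$ be the numbers of high objects among the first $N-M$ and the last $M$ objects, respectively. Set $c=\lfloor pM\rfloor$ and $D=n-Z_1-c$. The DM marks every high object and the first $\max\{D,0\}$ low objects among the last $M$. He accepts the first $n$ marked objects.

We have $E[D]=a+O(1)$, while the expected number of low objects among the last $M$ is $(1+o(1))n^{7/10}$. By Chernoff's bounds, outside an event of probability $o(n^{-2})$, we have $0\leq D\leq2a$ and there are at least $2a$ such objects. In this case $n+Z_2-c$ objects are marked and their total value is $n+Z+Z_2-c$. Each marked object after the $n$-th costs at most 2, so the DM obtains at least $n+Z-|Z_2-c|$. Since the variance of $Z_2$ is at most $pM\leq n^{9/10}$,
\begin{equation}
V_n\geq n+h-O(n^{9/20}). \label{Vlower}
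\end{equation}
From (\ref{Wupper}) and (\ref{Vlower}), $V_n-W_n\geq(\sqrt{2/\pi}-o(1))\sqrt n$. Dividing by $V_n\leq2n$ proves part b). The final statement of Theorem \ref{t2} follows from (\ref{gamma}) and $V_n\leq\Pi_n$. \qed

\section{The Full Information Best Choice Game}\label{sec5}

Now suppose that the objects have independent values $Y_1,\ldots,Y_N$ with known continuous distributions, which need not be identical. The players observe values. The payoff $X_t$ is one if $Y_t$ is the largest value, and zero otherwise. Thus $1-W_n$ is the probability that nobody obtains the best object.

\begin{theorem}\label{t3}
Every equilibrium of such a game satisfies $1-W_n\leq(1+e^{-1})e^{-n/e}$. For each large $n$ there is such a game, with non-identical distributions, in which
\[
1-W_n\geq1-V_n\geq\exp\left(-n/e-O(n^{2/3})\right).
\]
\end{theorem}

\begin{proof}
If $N\leq n$, mark every object. Otherwise, choose $x$ such that $\sum_tP(Y_t>x)=n/e$ and mark the values above $x$. Let $Z$ be their number. If $1\leq Z\leq n$, then the best object is among the first $n$ marked. By independence,
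\[
P(Z=0)\leq e^{-n/e},\qquad P(Z>n)\leq e^{-n-1}E[e^Z]\leq e^{-n-1+(e-1)n/e}=e^{-1-n/e}.
\]
Theorem \ref{t1} gives the first statement.

For the second, we use the familiar device of rare, increasing values, which turns the best choice problem into a last success problem (see Bruss 2000; Allaart and Islas 2016). Let $N=n^2$ and $q=(n+n^{2/3})/N$. Define $p$ by $q/(1-q)=ep/(1-p)$. With probability $p$, object $t$ is a success and $Y_t$ is uniform on $[t,t+1]$. Otherwise $Y_t$ is uniform on $[0,1]$.

Consider any rule with $n$ choices. Let $\tau$ be the position of the first success that it rejects, and let $C_t$ be the number of successes up to position $t$. The rule fails if $\tau\leq N$ and no success follows. Let $Q$ be the law obtained by replacing $p$ with $q$. On the first $t$ observations, $dP/dQ=e^{-C_t}[(1-p)/(1-q)]^t$. Hence, the probability of failure is at least
\[
E\left[(1-p)^{N-\tau};\,\tau\leq N\right]\geq(1-p)^NE_Q\left[e^{q\tau-C_\tau};\,\tau\leq N\right].
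\]
By Kolmogorov's inequality, $\max_t|C_t-qt|<n^{2/3}$ with $Q$-probability tending to one. On this event $C_N>n$, so $\tau\leq N$, and $e^{q\tau-C_\tau}\geq\exp(-n^{2/3})$. Finally, $p=q/e+O(q^2)$, and so $(1-p)^N=\exp(-n/e-O(n^{2/3}))$.
\end{proof}

Thus the worst-case exponent is the same in the hidden and the public game.

\section{Relative Ranks and Unknown Distributions}\label{sec6}

Suppose that the object of absolute rank $r$ has payoff $f(r)$, where $f(1)\geq\cdots\geq f(N)\geq0$. The function $f$ may be random, with a known prior distribution. The order of the ranks is uniformly random and independent of $f$. We extend $f$ to $[1,N]$ by linear interpolation.

The players observe either the relative ranks of the objects offered to them, or their payoffs. In the second case, equal payoffs are ranked by their labels. The game of Ramsey (2024) is the first case, with the convex function $f=(1,0,\ldots,0)$. The second case includes independent values from an unknown distribution drawn from a prior.

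\subsection{Lower bounds on the total reward}

\begin{theorem}\label{t4}
As $n\to\infty$, uniformly over $N\geq n^2$, the law of $f$ and the equilibrium:
\begin{description}
\item[a)] $W_n\geq(1-e^{-1}-o(1))\Pi_n$.
\item[b)] If $f$ is convex with probability one, then $W_n\geq(1-o(1))\Pi_n$.
\end{description}
\end{theorem}

The proof rests on two lemmas, which are proved in the appendix. Each comes from a strategy that uses only relative ranks and works against arbitrary behavior of the players ahead. In both, $0<\varepsilon<1/2$, $N\geq n^2$ and $m_0\leq m\leq n$, where the integer $m_0$ depends only on $\varepsilon$.

\begin{lemma}\label{l2}
For $0\leq j\leq\min\{n,m/\varepsilon\}$,
\[
W_j\geq(1-\varepsilon)\left(1-e^{-j/((1+\varepsilon)m)}\right)\Pi_m .
\]
\end{lemma}

\begin{lemma}\label{l3}
If $f$ is convex with probability one, then $u_m\geq(1-\varepsilon)E[f((1+\varepsilon)m)]$.
\end{lemma}

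\begin{proof}[Proof of Theorem \ref{t4}]
Part a) follows from Lemma \ref{l2} with $j=m=n$, since $\varepsilon$ is arbitrary.

For part b), let $\varepsilon=1/k$ for an integer $k\geq3$. Set $m_i=(2k)^im_0$ and assume that $n\geq m_k$. There is an index $0\leq i<k$ such that $\Pi_{m_{i+1}}-\Pi_{m_i}\leq\varepsilon\Pi_n$. Let $j=km_i$, so that $2j=m_{i+1}$. Since $e^{-k/2}\leq1/k$, Lemma \ref{l2} gives
\[
W_j\geq(1-2\varepsilon)\Pi_{m_i}.
\]
The function $\bar f=E[f]$ is non-increasing and $(1+\varepsilon)(j+1)\leq2j$. From Lemma \ref{l3},
\[
W_n-W_j\geq(1-\varepsilon)\int_{j+1}^{n+1}\bar f((1+\varepsilon)x)\,dx\geq\frac{1-\varepsilon}{1+\varepsilon}\int_{2j}^n\bar f(x)\,dx\geq(1-2\varepsilon)(\Pi_n-\Pi_{m_{i+1}}).
\]
Adding these inequalities, we obtain $W_n\geq(1-3\varepsilon)\Pi_n$.
\end{proof}

\subsection{An upper bound on the total reward}

When payoffs are observed, convexity cannot be dropped from Theorem \ref{t4}b). In the following example, the players at the front have no reason to stop early in a poor market, and in a rich market they remove all the evidence that it is rich.

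\begin{theorem}\label{t5}
For each large $n$ there is a game of the above form, with observed payoffs and $N=n^3$, in which every equilibrium satisfies $W_n\leq(3/4+o(1))V_n$.
\end{theorem}

\begin{proof}
Place $n$ \textit{low} objects, of value 1, at uniformly random positions. With probability $n/(n+1)$ the market is \textit{poor}, and all the other objects have value 0. Otherwise it is \textit{rich}, and each of the other objects is independently \textit{high}, with value $n$, with probability $n/N$, and has value 0 otherwise. The sequence is exchangeable, and so has the required form.

The single DM can inspect the first $\lfloor N/\sqrt n\rfloor$ objects. If one of them is high, he then accepts only high objects, and otherwise he accepts low ones. This gives $V_n\geq(2-o(1))n$.

As in Lemma \ref{l1}, no searching player rejects a high object at equilibrium. Let $J=\lfloor n/2\rfloor$ and $b=J-\lceil n^{2/3}\rceil$. Consider Player $j\leq J$ when he has been offered at most $b$ low objects and at most $N-3n$ objects in all, including the current one. He is certain to be offered at least $n-j+1>b$ low objects altogether. Hence, waiting for the next positive value gives him at least 1. Moreover, at least $2n$ objects are still to appear, and any initial segment that is possible in a poor market is possible in a rich one. Thus, with positive conditional probability, the next $j$ objects are all high, in which case waiting gives him $n$. It follows that he rejects the current object unless it is high.

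We now couple a rich sequence with a poor one, using the same private randomizations in both. Let $U$ be the set of positions of the low objects in the poor sequence. Let $Z$, independent of $U$, be the number of high objects in the rich sequence. After the high objects are deleted, the low objects occupy a uniform $n$-subset of $\{1,\ldots,N-Z\}$. We may take this subset to be $U$ whenever $\max U\leq N-Z$. This fails with probability at most $nE[Z]/N\leq1/n$.

Let $G$ be the event that the coupling succeeds and that the first $\lfloor(J-n^{2/3}/2)N/n\rfloor$ objects of the rich sequence include at least $b$ low objects and fewer than $J$ high objects. Both counts have mean $J-n^{2/3}/2+O(1)$ and variance $O(n)$, so $P(G)\to1$.

On $G$, up to and including the $b$-th low object, Players $1,\ldots,J$ accept every high object and nothing else. Hence, Player $J+1$ is offered the same initial sequence in both markets, and the same number $A$ of the first $b$ low objects is accepted in both. The total reward is at most $A+n-b$ in the poor market and at most $n(n-A)+A$ in the rich one. Their weighted average is at most
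\[
\frac{n(A+n-b)+n(n-A)+A}{n+1}\leq2n-b+1 .
\]
Outside $G$, this average is at most $2n$. Thus $W_n\leq(3/2+o(1))n$.
\end{proof}

\section{Conclusion}\label{sec7}

This article has bounded the total reward in a line of players who do not see one another's selections. For independent observed values with known distributions in random order, the worst-case price of hiding the selections is $(1+o(1))/\sqrt{2\pi n}$. In the best choice game with independent observed values, hiding them does not change the worst-case exponent. When only relative ranks are observed and $N\geq n^2$, long lines are asymptotically efficient for every convex payoff function. When the distribution of observed values is unknown, the loss need not vanish. The equilibrium strategies themselves have not been derived.

Several questions remain. For unknown distributions, the limiting worst-case ratio has only been located between $1-1/e$ and $3/4$. The example in Theorem \ref{t5} requires observed payoffs, and it is open whether convexity is needed when only ranks are observed. For independent values in a fixed order, we do not know whether the factor $\sqrt{\ln n}$ can be removed. Finally, the exact rate in Theorem \ref{t3} is not known for identically distributed values.

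\appendix
\section{Proofs of Lemmas \ref{l2} and \ref{l3}}

Fix a player. The \textit{time} of object $t$ is the number of objects among $1,\ldots,t$ that are offered to him, divided by $N$. He knows the time of each object offered to him. Since at most $n$ objects are removed ahead of him, the time of object $t$ differs from $t/N$ by at most $n/N\leq1/m$.

In what follows, $o(\cdot)$ refers to $m\to\infty$ with all the other constants fixed, and is uniform in $n\geq m$, $N\geq n^2$ and the behavior of the other players. For each fixed $K$ there is an event $G_m$ of probability $1-o(1)$, depending only on the order of the ranks, on which
\begin{equation}
\#\{\text{objects with time in }I\text{ and rank in }(ym,y'm]\}=|I|(y'-y)m+o(m) \label{regular}
\end{equation}
uniformly over intervals $I\subseteq[0,1]$ and $0\leq y<y'\leq K$. Here removed objects are counted too. To see this, first replace times by $t/N$. Each count is then hypergeometric, with variance at most $Km$. Chebyshev's inequality gives (\ref{regular}) on any fixed finite grid. Monotonicity extends this to all rectangles as the grid is refined, and also absorbs the shift of at most $1/m$ in the times.

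\begin{proof}[Proof of Lemma \ref{l2}]
Consider Player $i+1$, where $i<j$, so that at most $m/\varepsilon$ objects are removed ahead of him. Choose an integer $L$ such that $\delta=L^{-2}$ satisfies $3\delta+1/(\varepsilon L)<\varepsilon$. Set
\[
K=2+L/\varepsilon,\qquad q=\lceil(1+\delta)\delta m\rceil .
\]
Divide time into $L^2$ blocks of length $\delta$. In each block the player notes the $q$-th best object offered. His reference object is the best of those noted in the completed blocks. Let $\rho_b$ be its absolute rank after block $b$. From block $L+1$ onwards, he flags each offered object that is better than the current reference.

Assume that $G_m$ occurs. Each block contains fewer than $q$ objects of rank at most $m$. Hence, $\rho_b>m$ for all $b$, and every offered object with rank at most $m$ and time greater than $1/L$ is flagged.

In one of the first $L$ blocks, at most $m/(\varepsilon L)$ objects are removed. By (\ref{regular}), this block contains at least $\delta Km-m/(\varepsilon L)-o(m)=2\delta m-o(m)\geq q$ offered objects of rank at most $Km$. Thus $\rho_L\leq Km$. In a block $b>L$, at most $q$ offered objects have rank at most $\rho_b$, and at most $\delta(\rho_{b-1}-\rho_b)+o(m)$ have rank in $(\rho_b,\rho_{b-1}]$. Summing over $b$, the number of flagged objects is at most
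\[
L^2q+\delta Km+o(m)=\left(1+3\delta+\frac1{\varepsilon L}+o(1)\right)m\leq\lfloor(1+\varepsilon)m\rfloor .
\]

The player draws an integer uniformly from $1,\ldots,\lfloor(1+\varepsilon)m\rfloor$ and accepts the flagged object with that number, if there is one. On $G_m$, each flagged object is accepted with probability at least $1/((1+\varepsilon)m)$.

For $r\leq m$, consider the event that $G_m$ occurs and the object of rank $r$ has position greater than $N/L+n$. This event is independent of $f$ and has probability at least $1-1/L-o(1)\geq1-\varepsilon$. On it, the object is either flagged or accepted by one of the first $i$ players. The objects accepted by those players have expected total payoff $W_i$. Hence,
\[
u_{i+1}\geq\frac{(1-\varepsilon)\Pi_m-W_i}{(1+\varepsilon)m}.
\]
It follows that $D_i=(1-\varepsilon)\Pi_m-W_i$ satisfies $D_{i+1}\leq[1-1/((1+\varepsilon)m)]D_i$. Iterating proves the lemma.
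\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
Choose an integer $K\geq4$ such that $\eta=1/K$ satisfies $3\eta<\varepsilon$ and $(1-3\eta)^{-1}+8\eta\leq1+\varepsilon$. Choose an integer $L\geq K^5(K+1)^2$. The grid points are $0,\eta,2\eta,\ldots,K$.

Player $m$ draws $\ell$ uniformly from $0,\ldots,L-1$, and then a uniformly random dyadic interval $I\subseteq(0,1]$ of length $2^{-\ell}$. Let $I^-$ and $I^+$ be its earlier and later halves. His reference is the $\lceil5\eta m|I^-|\rceil$-th best object offered during $I^-$. He accepts the first object offered during $I^+$ that is better than the reference.

Fix $f$, an order in $G_m$ and the selections of the players ahead, so that only $I$ is random. For a dyadic interval $H$, let $m|H|g_H(y)$ be the number of offered objects with time in $H$ and rank at most $ym$. Let $m|H|d_H$ be the number of removed objects with time in $H$. Since fewer than $m$ objects are removed, $E[d_I]\leq1$. By (\ref{regular}), for $|H|\geq2^{-L}$ and positive grid points $y$,
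\begin{equation}
y-d_H-o(1)\leq g_H(y)\leq K+1,\qquad g_H(y)-g_H(y-\eta)\leq\eta+o(1). \label{gbounds}
\end{equation}

For fixed $y$, the values $g_H(y)$ along the nested dyadic intervals containing a uniform point form a martingale. The expected squares of its first $L$ increments sum to at most $(K+1)^2$. Since $|g_{I^-}(y)-g_I(y)|=|g_{I^+}(y)-g_I(y)|$, the expected square of this difference is at most $(K+1)^2/L$. There are $K^2$ positive grid points. Hence, with probability at least $1-K^2(K+1)^2/(L\eta^2)\geq1-\eta$,
\begin{equation}
|g_{I^\pm}(y)-g_I(y)|\leq\eta\quad\text{at every grid point }y. \label{halves}
\end{equation}
By Markov's inequality, $P(d_I>K-8\eta)\leq2\eta$. Let $F$ be the event that (\ref{halves}) holds and $d_I\leq K-8\eta$. Then $P(F)\geq1-3\eta$.

Assume that $F$ occurs. Let $y_1$ be the smallest grid point that is at least $d_I+7\eta$. By (\ref{gbounds}) and (\ref{halves}), $g_{I^-}(y_1)\geq6\eta-o(1)$. Hence, the reference has rank at most $y_1m\leq(d_I+8\eta)m$.

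Let $y_0$ be the smallest grid point with $g_I(y_0)\geq2\eta$, which exists because $g_I(y_1)\geq7\eta-o(1)$. Then $g_I(y_0)\leq3\eta+o(1)$, and so $g_{I^-}(y_0)<5\eta$. Thus the reference has rank greater than $y_0m$. Since $g_{I^+}(y_0)\geq\eta>0$, some object offered during $I^+$ is better than the reference.

It follows that on $F$ the player accepts an object, and its rank $R$ is at most $(d_I+8\eta)m$. Hence,
\[
E[R\mid F]\leq\left(\frac1{1-3\eta}+8\eta\right)m\leq(1+\varepsilon)m .
\]
As $f$ is non-negative, non-increasing and convex, Jensen's inequality shows that his expected reward is at least $(1-3\eta)f((1+\varepsilon)m)$. Finally, $G_m$ is independent of $f$, and so
\[
u_m\geq(1-3\eta)P(G_m)E[f((1+\varepsilon)m)]\geq(1-\varepsilon)E[f((1+\varepsilon)m)]
\]
for large $m$.
\end{proof}

\end{document}
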